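# Minimax Rates and a Recursive Algorithm for Gaussian Mixtures with Unrestricted Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian mixture density in fixed dimension $K$ is estimated under squared Hellinger loss, when the means can be unbounded and the covariance matrices can degenerate in any direction. A greedy algorithm that uses no knowledge of the mixing law has a risk bound given by an explicit functional of that law. Under a mild tail condition, this functional is the minimax risk, up to powers of $\ln n$, over the laws obtained by rotating the components and moving them within a logarithmic range. Minimax exponents follow for a general class of rotation invariant moment conditions. For example, bound the moment of order $p$ of the size of a component and the moment of order $a$ of its peak height, and let $1/b=K/p+1/a$. The exponent is then $b/(b+1)$ if $b\le1$, and $(K+b-1)/(2K+b-1)$ if $b\ge1$. For $K\ge2$, no nonnegative linear estimator has an exponent above $b/(b+K)$ on this class.

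**Key Words:** Curse of Dimensionality, Greedy Algorithm, Hellinger Distance, Location Scale Mixture, Minimax Rate, Unbounded Parameter Space.

## 1 Introduction

The standard risk bounds for greedy mixture estimators require bounded log density ratios (Li and Barron, 2000, Rakhlin et al., 2005) or a finite $L_2$ entropy integral (Klemelä, 2007). Sancetta (2013) stressed that these requirements exclude natural models, such as Gaussian mixtures whose scale is unbounded or whose correlation matrix approaches singularity. He dealt with such models by a greedy fit of the empirical characteristic function, and obtained the parametric rate in a weighted norm between characteristic functions. That norm discounts high frequencies, and it gives no rate for the density. It is therefore natural to ask how well the density can be estimated when the parameter space is unbounded, and whether a greedy algorithm can do this optimally.

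The answer is largely known for location mixtures with a fixed covariance matrix (Ghosal and van der Vaart, 2001, Zhang, 2009, Saha and Guntuboyina, 2020, Kim and Guntuboyina, 2022, Jia et al., 2023). Ghosal and van der Vaart (2001) also allow a scale in a compact interval. For univariate scale mixtures, Han et al. (2026) make the dependence on that interval logarithmic. Ashtiani et al. (2020) allow arbitrary covariance matrices and Compton et al. (2026) allow arbitrary kernels, but both need finitely many components. Smoothness assumptions on the density (e.g., Shen et al., 2013) give exponents that vanish as the dimension grows. No minimax theory appears to be available for infinite mixtures in which both the means and the covariance matrices are free.

This paper supplies such a theory, in fixed dimension and up to logarithmic factors. The difficulty of a component is described by two numbers, one measuring its volume and the other its smallest width. These numbers give a risk bound for a greedy estimator which holds for every mixing law. Under a mild tail condition, no estimator can improve on the bound once the components may be rotated and displaced. In the main example, the minimax exponent stays bounded away from zero as $K$ grows, provided the size of the components has a moment of order proportional to $K$. The exponent of kernel density estimators tends to zero on the same classes.

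Section 2 states the algorithm and the main results. Section 3 discusses them and derives explicit rates. The proofs are in Section 4.

### 1.1 Statement of the Problem

Let $\Theta$ be the set of all pairs $\theta=(\mu,\Sigma)$, where $\mu\in\mathbb R^K$ and $\Sigma$ is positive definite. Write $\phi(\cdot|\Sigma)$ for the centered Gaussian density, and $\kappa_\theta(x)=\phi(x-\mu|\Sigma)$. The observations $X_1,\dots,X_n$, $n\ge3$, are independent with density
$$f_P(x)=\int_\Theta\kappa_\theta(x)\,dP(\theta),$$
where the law $P$ is unknown. The loss is $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For nonnegative functions, $H^2(f,g)\le|f-g|_1$. For densities, also $|f-g|_1\le2H(f,g)$.

Let $\sigma_1\le\dots\le\sigma_K$ be the square roots of the eigenvalues of $\Sigma$, and define
$$\rho(\theta)=\left(|\mu|^2+\operatorname{tr}\Sigma\right)^{1/2},\qquad V(\theta)=\frac{\rho^K}{\sigma_1\cdots\sigma_K},\qquad N(\theta)=\left(\frac{\rho}{\sigma_1}\right)^K .$$
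Call $\rho$ the size of the component. Then $V$ compares the volume of the ball of radius $\rho$ with that of the component, and $N$ counts the cubes of side $\sigma_1$ in that ball. One always has $1\le V\le N\le V^K$. The results are stated in terms of
$$A_k(P)=\int_{\{N\ge k\}}\min\left\{1,\frac Vk\right\}dP,\qquad \Phi_n(P)=\min_{k=1,2,\dots}\left\{\frac kn+A_k(P)\right\}.\tag{1}$$

Throughout, $\ell=\lceil\ln n\rceil$ and $\Theta_n=\{\theta:|\log_2\rho|\le\ell^2\}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants, and $c,C$ denote positive constants that may change between uses. Unless otherwise stated, all of these depend on $K$ only.

## 2 An Algorithm for Unrestricted Gaussian Mixtures

The algorithm uses three objects that do not depend on the data. The first is the density
$$q=\frac1{2\ell^2+1}\sum_{t=-\ell^2}^{\ell^2}\phi(\cdot\,|\,2\cdot4^tI).$$

The second is a finite dictionary $D\subset\Theta_n\cap\{V\le n\}$ with $|D|\le n^C$. It is chosen so that each $\theta\in\Theta_n\cap\{V\le n\}$ has a representative $\theta'\in D$ satisfying
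$$|\kappa_\theta-\kappa_{\theta'}|_1\le1/n,\qquad V(\theta')\le2V(\theta).\tag{2}$$
Lemma 1 constructs such a set.

The third is a set $D_k$ of spherical components, one set for each $k\le n$. Put $\delta=k^{-1/K}/4$. Then $D_k$ consists of the components of $q$ together with the pairs
$$(2^tz,\ 4^t\delta^2I),\qquad t\in\mathbb Z,\quad |t|\le\ell^2,\quad z\in\delta\ell^{-1/2}\mathbb Z^K,\quad |z|\le5\sqrt\ell .$$
Hence $|D_k|\lesssim k\ell^{K+2}$.

Write $\mathbb P_n$ for the sample average, and let
$$L_n(g)=\mathbb P_n\ln g-\int g .$$
For a finite set $S\subset\Theta$, let $\mathrm{Fit}(S)$ maximize $L_n$ over the functions $q/n+\sum_{\theta\in S}\beta_\theta\kappa_\theta$ with all $\beta_\theta\ge0$. This is a concave problem. Finally, set
$$J_k=4k\ell,\qquad m_k=|D_k|+J_k,\qquad \mathrm{pen}(k)=\frac{8m_k}{n}\ln\left(2nm_k|D\cup D_k|\right).$$
The estimator is defined in Table 1, with ties broken by any measurable rule.

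**TABLE 1**

> For $k=1,\dots,n$:
>
> - Set $S_0=D_k$ and $g_0=\mathrm{Fit}(S_0)$.
> - For $j=1,\dots,J_k$, compute
> $$(\hat\theta(j),\hat\beta(j))=\arg\max_{\theta\in D,\ \beta\ge0}L_n(g_{j-1}+\beta\kappa_\theta),$$
> $$S_j=S_{j-1}\cup\{\hat\theta(j)\},\qquad g_j=\mathrm{Fit}(S_j).$$
> - Set $g^{(k)}=g_{J_k}$.
>
> Choose $\hat k$ to maximize $L_n(g^{(k)})-\mathrm{pen}(k)$.
>
> Return $\hat f=g^{(\hat k)}/\int g^{(\hat k)}$.

The output is a Gaussian mixture with at most $\hat m=m_{\hat k}$ components. The first result needs no condition on $P$.

**Theorem 1** *For every law $P$ on $\Theta$,*
$$\mathbb E\left[H^2(\hat f,f_P)+\frac{\hat m}{n}\right]\lesssim\ell^{K+3}\Phi_n(P)+\ell\,P(\Theta_n^c).$$

To state optimality, let $\mathcal M_n(P)$ be the set of measures obtained from $P$ by sending each $\theta$, possibly at random, to some $\theta'=(\mu',\Sigma')$ such that $\Sigma'$ has the eigenvalues of $\Sigma$ and $\rho(\theta)\le\rho(\theta')\le\ell\rho(\theta)$. Thus the components keep their shapes, but can be rotated and displaced.

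**Condition 1** $P(|\log_2\rho|>\ell^2/2)\le1/n$.

**Theorem 2** *There is $n_0$, depending on $K$ only, such that for $n\ge n_0$ and every $P$ satisfying Condition 1,*
$$\ell^{-K-3}\Phi_n(P)\lesssim\inf_{\tilde f}\sup_{P'\in\mathcal M_n(P)}\mathbb EH^2(\tilde f,f_{P'})\le\sup_{P'\in\mathcal M_n(P)}\mathbb EH^2(\hat f,f_{P'})\lesssim\ell^{2K+3}\Phi_n(P).$$
*The infimum is over all estimators, and the data are drawn from $f_{P'}$.*

Next consider the moment classes $\mathcal P(w,B)=\{P:\int w\,dP\le B\}$.

**Condition 2** *The function $w:\Theta\to[1,\infty]$ is measurable, $\inf w<B<\infty$, and there is a constant $C_w$ such that:*

*(i) $\max\{\rho,1/\rho\}\le C_ww^{C_w}$;*

*(ii) if $\Sigma'$ has the eigenvalues of $\Sigma$ and $\rho(\theta')\ge\rho(\theta)$, then*
$$w(\theta')\le C_w\left(\frac{1+\rho(\theta')}{1+\rho(\theta)}\right)^{C_w}w(\theta).$$

**Theorem 3** *Suppose Condition 2 holds, and define*
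$$r_n=\sup_{\theta\in\Theta}\min\left\{\frac1{w(\theta)},\ \sqrt{\frac{V(\theta)}{n\,w(\theta)}},\ \frac{N(\theta)}n\right\}.\tag{3}$$
*Then, for all large $n$ and with constants depending on $K,w,B$,*
$$\ell^{-C}r_n\lesssim\inf_{\tilde f}\sup_{P\in\mathcal P(w,B)}\mathbb EH^2(\tilde f,f_P)\le\sup_{P\in\mathcal P(w,B)}\mathbb EH^2(\hat f,f_P)\lesssim\ell^{K+3}r_n .$$
*The last inequality does not need part (ii) of the condition.*

The algorithm does not use $w$ or $B$. It is therefore minimax up to logarithms on all these classes at once.

## 3 Discussion

### 3.1 Remarks on Conditions

Condition 1 holds for large $n$ whenever $\int(\rho^\gamma+\rho^{-\gamma})dP<\infty$ for some $\gamma>0$. It places no restriction on how thin a component is relative to its size. Condition 2(i) is its counterpart for a class. The value $w=\infty$ is allowed, so constraints such as spherical covariance matrices are covered.

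Condition 2(ii) says that no orientation is privileged, and that moving a component has at most polynomial cost. The lower bounds use this freedom to move thin components away from the bulk of the distribution, where they matter most for the Hellinger distance. If the means are all zero, or lie in a fixed compact set, the upper bounds still apply, but they are not claimed to be sharp.

### 3.2 Remarks on Results

The functional (1) describes how to spend a budget of about $k$ components. Those with $N<k$ are reproduced by the spherical components in $D_k$. Those with $V>k$ are ignored, at a cost equal to their mass. The remaining ones have $V\le k\le N$. They are too thin for a lattice, yet they have enough volume to overlap and average out. The greedy steps approximate them at cost $V/k$ per unit of mass. For spherical components $V=N$, so this intermediate range is essentially absent.

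Adding one component and refitting the weights is a classical device (Lindsay, 1983, and Verbeek et al., 2003, for Gaussian mixtures). Its analysis here uses the sampling argument of Jones (1992), Barron (1993) and Li and Barron (2000). Lemma 2 is a version of the inequality of Li and Barron with a variance in place of a second moment. Together with sampling proportional to $V$ and the initial set $D_k$, this permits rates faster than $n^{-1/2}$. The treatment of the penalty follows Barron and Cover (1991). Gains over the square root rate are also known for ridge function dictionaries (Makovoz, 1996, Siegel and Xu, 2024), and a thin Gaussian is similar to a ridge function.

The lower bounds are computed from characteristic functions at frequencies above $1/\sigma_1$. For thin components these are the frequencies that a fixed integrable weight discounts. This explains why slow density rates can coexist with the parametric rate in Sancetta (2013).

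### 3.3 Applications

In this section, constants may also depend on the class under consideration.

#### 3.3.1 A Moment Condition on the Peak Height

The maximum of $\kappa_\theta$ is proportional to $(\det\Sigma)^{-1/2}$. A moment condition on it allows components that are arbitrarily thin in any direction. Define
$$e(b)=\begin{cases}\dfrac{b}{b+1},&0<b\le1,\\[2mm] \dfrac{K+b-1}{2K+b-1},&b\ge1.\end{cases}$$

**Corollary 1** *Let $p,a>0$, $w=\rho^p+(\det\Sigma)^{-a/2}$, $\inf w<B<\infty$ and $1/b=K/p+1/a$. Up to powers of $\ln n$, the minimax risk over $\mathcal P(w,B)$ is $n^{-e(b)}$, and $\hat f$ attains it.*

For instance, $a=2$ and $p=2K$ give the exponent $1/2$ in every dimension. The next result shows that kernel estimators cannot do this. It parallels the separation between linear and greedy approximation in Barron (1993).

**Theorem 4** *Let $K\ge2$ and take the class in Corollary 1. Suppose $\tilde f(x)=n^{-1}\sum_ih_n(x|X_i)$, where $h_n$ is nonrandom and $h_n(\cdot|y)$ is a probability density for each $y$. Then, for large $n$,*
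$$\sup_{P\in\mathcal P(w,B)}\mathbb EH^2(\tilde f,f_P)\gtrsim\ell^{-p}\,n^{-b/(b+K)} .$$

#### 3.3.2 Spherical Components and the Smallest Eigenvalue

**Corollary 2** *Let $p,a>0$ and $\inf w<B<\infty$. Up to powers of $\ln n$, the minimax risk over $\mathcal P(w,B)$ is attained by $\hat f$ and equals:*

*(a) $n^{-b/(b+1)}$, if $w$ and $b$ are as in Corollary 1, except that $w=\infty$ unless $\Sigma$ is a multiple of $I$;*

*(b) $n^{-1/(1+K/p+K/a)}$, if $w=\rho^p+\sigma_1^{-a}$;*

*(c) $n^{-p/(p+K)}$, if $w=\rho^p$ when $\Sigma=I$ and $w=\infty$ otherwise.*

Compare (a) with Corollary 1. For $K\ge2$, allowing ill conditioned matrices changes the exponent exactly when $b>1$. Part (c) recovers the known exponent for location mixtures (Kim and Guntuboyina, 2022).

#### 3.3.3 Elliptic Densities and Correlation Mixtures

The following gives density rates for the two kinds of model that motivated Sancetta (2013).

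**Corollary 3** *(a) Suppose $\mu=0$ and $\Sigma=s\Sigma_0$, where $\Sigma_0$ is a fixed unknown positive definite matrix and $\int(s^\gamma+s^{-\gamma})dP<\infty$ for some $\gamma>0$. Then $\mathbb EH^2(\hat f,f_P)=O(\ell^{K+3}/n)$.*

*(b) Suppose $\mu=0$, $\Sigma$ is a correlation matrix and $\int(\det\Sigma)^{-a/2}dP<\infty$ for some $a>0$. Then $\mathbb EH^2(\hat f,f_P)=O(\ell^{K+3}n^{-e(a)})$.*

Part (a) includes all centered Student densities. The Hellinger distance is invariant under transformation to normal scores, so (b) applies to mixtures of Gaussian copulae with known marginals. No factor structure is needed.

### 3.4 Number of Iterations and Computational Cost

The parametric bound in Sancetta (2013) is obtained with $J/\ln J\gtrsim n$ iterations. Under Condition 2, Theorem 1 shows that $\hat f$ has $O(\ell^{K+3}nr_n)$ components on average. In Corollary 1 this is a power of $n$ smaller than one.

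Table 1 involves $n^{O(K^2)}$ concave maximizations, each with a number of variables polynomial in $n$. They are assumed to be solved exactly. A local search over $\theta$ would be much cheaper, but the theorems do not cover it. Neither the powers of $\ell$ nor the dependence of the constants on $K$ have been optimized.

## 4 Proofs

The scale of $\theta$ is $R=2^{\lceil\log_2\rho\rceil}$, so that $R/2<\rho\le R$. In particular, $|\mu|\le R$ and $\sigma_K\le R$. The symbol $\succeq$ denotes the positive semidefinite order.

### 4.1 Proof of Theorem 1

The first lemma collects the properties of the Gaussian kernel that are needed.

**Lemma 1** *Let $k\le n$.*

*(a) A set $D$ as in Section 2 exists.*

*(b) For $\theta\in\Theta_n$, $\kappa_\theta\lesssim\ell^2V(\theta)q$. For $\theta\in D\cup D_k$, $\kappa_\theta\le n^Cq$.*

*(c) If $\theta\in\Theta_n$ and $N(\theta)<k$, there is a mixture $\tilde\kappa_\theta$ of components in $D_k$ with $|\kappa_\theta-\tilde\kappa_\theta|_1\lesssim1/n$.*

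**Proof.** (a) If $V\le n$, then $\sigma_1\ge\rho/V\ge R/(2n)$. After rescaling by $R$, the parameter lies in the convex set where $|\mu|\le1$ and the eigenvalues are in $[(2n)^{-2},1]$. On this set the scores have $L_1(\kappa_\theta)$ norm $O(n^2)$, so $\theta\mapsto\kappa_\theta$ is Lipschitz in $L_1$ with constant $O(n^2)$. Partition $\Theta_n\cap\{V\le n\}$ according to $R$, to $\lceil\log_2V\rceil$, and to cubes of side $cn^{-3}$ in the rescaled parameter. Take one point from each nonempty part.

(b) Since $(x-\mu)'\Sigma^{-1}(x-\mu)\ge|x|^2/(2R^2)-1$,
$$\kappa_\theta(x)\lesssim V\rho^{-K}e^{-|x|^2/(4R^2)}\lesssim V\phi(x|2R^2I)\lesssim\ell^2Vq(x).$$
This also covers $D$. For the lattice points of $D_k$, the inequality $|x|^2\le2|x-z|^2+2|z|^2$ gives
$$\phi(x-z|\delta^2I)\lesssim\delta^{-K}e^{|z|^2/2}\phi(x|2I)\le n^C\phi(x|2I).$$
Rescaling by $2^t$ proves the claim for these points. It is immediate for the components of $q$.

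(c) Rescale so that $R=1$. Then $\sigma_1>2\delta$, so $\Lambda=\Sigma-\delta^2I$ satisfies $I\succeq\Lambda\succeq\delta^2I$. Put $h=\delta\ell^{-1/2}$. By Poisson summation, any Gaussian density $\varphi$ with covariance $\succeq\delta^2I/2$ satisfies
$$\Big|h^K\sum_{z\in h\mathbb Z^K}\varphi(z)-1\Big|\le\sum_{y\in\mathbb Z^K\setminus\{0\}}e^{-\pi^2\ell|y|^2}\lesssim\frac1n.\tag{4}$$
As a function of $z$, the ratio $\phi(x-z|\delta^2I)\phi(z-\mu|\Lambda)/\kappa_\theta(x)$ is a Gaussian density with covariance $(\delta^{-2}I+\Lambda^{-1})^{-1}\succeq\delta^2I/2$. Hence, with $p_z=h^K\phi(z-\mu|\Lambda)$,
$$\sum_zp_z\phi(x-z|\delta^2I)=(1+O(1/n))\kappa_\theta(x)$$
uniformly in $x$. If $|z|>5\sqrt\ell$, then $|z-\mu|\ge4\sqrt\ell$, so $p_z\le2^{K/2}e^{-4\ell}h^K\phi(z-\mu|2\Lambda)$. By (4), these weights sum to $O(1/n)$. Discard them and normalize the rest. ■

**Lemma 2** *Let $Y\ge0$ take finitely many values, with $\mathbb EY=1$. For $0<\alpha\le1/2$ and $v\in\mathbb R$,*
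$$\mathbb E\ln(1-\alpha+\alpha e^vY)\ge\alpha v-\alpha^2(1+\max\{v,0\})Var(Y).$$

**Proof.** The function $F(v)=\mathbb E\ln(1-\alpha+\alpha e^vY)-\alpha v$ is convex. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, one has $F(0)\ge-\alpha^2Var(Y)$. Also,
$$F'(0)=-\alpha^2\,\mathbb E\frac{(1-\alpha)(Y-1)^2}{1-\alpha+\alpha Y}\in[-\alpha^2Var(Y),0].$$
The result follows from $F(v)\ge F(0)+vF'(0)$. ■

Now fix $k\le n$. The algorithm will be compared with a nonrandom density $g^*$, constructed as follows. Let
$$\Theta^a=\Theta_n\cap\{N<k\},\qquad\Theta^b=\Theta_n\cap\{V\le k\le N\},\qquad\eta=1-P(\Theta^a\cup\Theta^b).$$
Let $P_b$ be $1-1/n$ times the image of the restriction of $P$ to $\Theta^b$ under the map $\theta\mapsto\theta'$ in (2). Define
$$g_a=\Big(1-\frac1n\Big)\Big(\eta q+\int_{\Theta^a}\tilde\kappa_\theta\,dP\Big),\qquad g^*=\frac qn+g_a+\int\kappa_\theta\,dP_b,\qquad M=\int V\,dP_b.$$
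Then $g^*$ is a density, and $g_a$ is a nonnegative combination of components in $D_k$. Because $V>k$ implies $N>k$,
$$\eta+M/k\le2A_k(P)+P(\Theta_n^c).\tag{5}$$
Lemma 1 and (2) give
$$|g^*-f_P|_1\lesssim\eta+1/n,\qquad(\eta+1/n)q/2\le g^*\le n^Cq.\tag{6}$$
Consequently,
$$\mathbb E\,\mathbb P_n(q/g^*)\le1+|g^*-f_P|_1\sup_x\frac{q(x)}{g^*(x)}\lesssim1.\tag{7}$$

**Lemma 3** *The function $g^{(k)}$ satisfies $\mathbb E[L_n(g^*)-L_n(g^{(k)})]\lesssim\ell/n+\ell^3M/k$. Moreover, the weights $\beta_\theta$ of each $g_j$ in Table 1 sum to at most one.*

**Proof.** Fix the data and $j$, and write $g=g_j=q/n+g^\circ$. The first order conditions for $\mathrm{Fit}(S_j)$, together with $D_k\subset S_j$, give
$$\mathbb P_n(g^\circ/g)=\int g^\circ,\qquad\mathbb P_n(g_a/g)\le\int g_a.\tag{8}$$
Thus $\int g^\circ\le1$, which is the second claim. It follows that $q/n\le g\le n^Cq$, so $|\ln(g^*/g)|\lesssim\ell$ everywhere.

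Put $\Delta_j=L_n(g^*)-L_n(g_j)$, and note that $\Delta_0\lesssim\ell$. If $M=0$, then $g^*$ is feasible for $\mathrm{Fit}(S_0)$ and all $\Delta_j\le0$. Suppose then that $M>0$.

Let $\alpha=1/(2k)$, and draw $\theta$ from the law $dQ=V\,dP_b/M$ on $D$. Set
$$Z=\frac qn+g_a+\frac M{V(\theta)}\kappa_\theta,\qquad\beta=\frac{\alpha M}{V(\theta)},\qquad g'=(1-\alpha)g+\alpha Z,\qquad h=g+\beta\kappa_\theta .$$
Then $\mathbb E_QZ=g^*$ and $\mathbb E_Q\beta\le\alpha M$. By Lemma 1(b), pointwise,
$$Var_Q(Z)\le M\int\frac{\kappa_\theta^2}{V}\,dP_b\lesssim\ell^2Mqg^* .$$
Apply Lemma 2 at each observation, with $Y=Z/g^*$ and $e^v=g^*/g$. This yields
$$\mathbb E_QL_n(g')-L_n(g)\ge\alpha\Delta_j-C\alpha^2\ell^3M\,\mathbb P_n(q/g^*).\tag{9}$$

The greedy step searches over functions of the form $h$, so $g'$ must be compared with $h$. Note that $g'-h=\alpha(g_a-g^\circ)$ and $h\ge g$. Concavity and (8) give
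$$\begin{aligned}L_n(g')-L_n(h)&\le\alpha\Big[\mathbb P_n\frac{g_a}h-\int g_a\Big]+\alpha\Big[\int g^\circ-\mathbb P_n\frac{g^\circ}h\Big]\\&\le\alpha\,\mathbb P_n\Big[\frac{g^\circ}g\Big(1-\frac gh\Big)\Big]\le\alpha\,\mathbb P_n\ln\frac hg=\alpha\left[L_n(h)-L_n(g)+\beta\right].\end{aligned}$$
By construction, $\Delta_j-\Delta_{j+1}\ge\max\{0,L_n(h)-L_n(g)\}$. Therefore
$$L_n(g')-L_n(g)\le2(\Delta_j-\Delta_{j+1})+\alpha\beta .$$
Average over $Q$ and use (9) to obtain
$$\Delta_{j+1}\le\Big(1-\frac\alpha2\Big)\Delta_j+\frac{\alpha^2}2\Xi,\qquad\Xi=M\left[1+C\ell^3\,\mathbb P_n(q/g^*)\right].$$
Since $(1-\alpha/2)^{J_k}\le1/n$, iteration gives $\Delta_{J_k}\le C\ell/n+\alpha\Xi$. Take expectations and use (7). ■

**Proof.** [Theorem 1] The left side is always $O(\ell^{K+2})$, so it is enough to consider $k\le n$ in (1). Fix such a $k$ and the corresponding $g^*$.

By (6), there are independent pairs $(X_i,Y_i)$ such that $Y_i$ has density $g^*$ and $\Pr(X_i\ne Y_i)\lesssim\eta+1/n$. Let $L_n'$ be $L_n$ computed from the $Y_i$. For a nonrandom integrable $g>0$, with $s=\int\sqrt{gg^*}$,
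$$\mathbb E\exp\Big\{\frac n2\left[L_n'(g)-L_n'(g^*)+H^2(g,g^*)\right]\Big\}=(se^{1-s})^n\le1.\tag{10}$$

For $j\le n$, let $\mathcal G_j$ consist of the functions $q/n+\sum_{i\le m_j}\beta_i\kappa_{\theta_i}$, where $\theta_i\in D\cup D_j$ and each $\beta_i\in[0,1]$ is a multiple of $1/(nm_j)$. Then $|\mathcal G_j|\le e^{n\,\mathrm{pen}(j)/8}$ and $e^{-n\,\mathrm{pen}(j)/8}\le1/(2n)$. Hence $\sum_j|\mathcal G_j|e^{-n\,\mathrm{pen}(j)/4}\le1$. By (10) and Jensen's inequality,
$$\mathbb E\max_{j\le n,\ g\in\mathcal G_j}\Big[L_n'(g)-L_n'(g^*)+H^2(g,g^*)-\frac{\mathrm{pen}(j)}2\Big]\le0.\tag{11}$$

Write $\hat g=g^{(\hat k)}$. Rounding its weights upwards gives $\bar g\in\mathcal G_{\hat k}$, with $\bar g\ge\hat g$ and $\int(\bar g-\hat g)\le1/n$. In particular, $L_n'(\bar g)\ge L_n'(\hat g)-1/n$. Then
$$\begin{aligned}\mathbb E\Big[H^2(\bar g,g^*)+\frac{\mathrm{pen}(\hat k)}2\Big]&\le\mathbb E\big[L_n'(g^*)-L_n'(\hat g)+\mathrm{pen}(\hat k)\big]+\frac1n\\&\le\mathbb E\big[L_n(g^*)-L_n(\hat g)+\mathrm{pen}(\hat k)\big]+C\ell\Big(\eta+\frac1n\Big)\\&\le\mathbb E\big[L_n(g^*)-L_n(g^{(k)})\big]+\mathrm{pen}(k)+C\ell\Big(\eta+\frac1n\Big).\end{aligned}$$
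The first line uses (11). The second uses the coupling and $|\ln(g^*/\hat g)|\lesssim\ell$. The third uses the definition of $\hat k$.

Since $\mathrm{pen}(k)\lesssim k\ell^{K+3}/n$, Lemma 3 and (5) bound the last line by a multiple of
$$k\ell^{K+3}/n+\ell^3A_k(P)+\ell P(\Theta_n^c).$$
Next, $H^2(\hat g,\bar g)\le1/n$, $H^2(g^*,f_P)\lesssim\eta+1/n$ and $\hat m/n\le\mathrm{pen}(\hat k)$. Finally, $\hat f^{1/2}$ is the point of the unit sphere of $L_2$ nearest to $\hat g^{1/2}$, so $H(\hat f,f_P)\le2H(\hat g,f_P)$. The triangle inequality and minimization over $k$ complete the proof. ■

### 4.2 Proof of Theorem 2

The lower bound is first proved for components of roughly one shape. For $\theta$ with scale $R$, let
$$\tilde\sigma_i=(\sigma_i^2/R^2+n^{-2})^{1/2}\in[1/n,\sqrt2],$$
and let $s_i$ be the power of two such that $s_i/2<\tilde\sigma_i\le s_i$. A *cell* is the set of all $\theta$ with a given value of $(R,s_1,\dots,s_K)$. The set $\Theta_n$ meets $O(\ell^{K+2})$ cells. Below, $e_1$ is the first coordinate vector.

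**Lemma 4** *Let $n\ge n_0(K)$ and $1\le k\le n$. Let $P_1$ be a measure of mass $m\in(0,1]$, concentrated on the intersection of $\{N\ge k/2\}$ with one cell of scale $R$. Let $f_0\ge0$ have integral $1-m$, and integral at most $n^{-2}$ over $\Omega=\{x_1>\ell R/8\}$. For every estimator $\tilde f$, there is $P'\in\mathcal M_n(P_1)$ such that, when the data have density $f=f_0+f_{P'}$,*
$$\mathbb EH^2(\tilde f,f)+n^{-2}\gtrsim\min\Big\{\frac kn,\ \frac1\ell\int\min\Big\{1,\frac Vk\Big\}dP_1\Big\}.$$

**Proof.** Rescale so that $R=1$. Put $V_0=(s_1\cdots s_K)^{-1}$ and $N_0=s_1^{-K}$. Take $\theta$ in the cell. If $\sigma_1\ge1/n$, then $V_0\asymp V(\theta)$ and $N_0\asymp N(\theta)$. Otherwise, $V_0\gtrsim n$ and $N_0\gtrsim n$. It follows that
$$N_0\gtrsim k,\qquad m\min\{1,V_0/k\}\gtrsim\int\min\{1,V/k\}\,dP_1.\tag{12}$$

*Step 1: a parametric submodel.* Let
$$\psi=\frac1m\int\phi\left(\cdot\,|\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)\right)dP_1 .$$
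Take points $z_1,\dots,z_k$ in the unit ball and orthogonal matrices $O_1,\dots,O_k$, to be chosen in Step 3. Define
$$\psi_i(x)=\psi(O_i'(x-z_i)),\qquad\bar\psi=\frac1k\sum_i\psi_i .$$
A superscript $\pm$ on these functions denotes translation by $\pm\ell e_1/4$. For $u\in[-1/2,1/2]^k$, set
$$f_u^\pm=\frac m{2k}\sum_i(1\pm u_i)\psi_i^\pm,\qquad f_u=f_0+f_u^++f_u^-.$$
Each component in $f_u^++f_u^-$ has retained its eigenvalues, and its size lies in $[\ell/4-1,\ell/4+2]\subset[1,\ell/2]$. The original sizes lie in $(1/2,1]$. Hence $f_u^++f_u^-=f_{P'}$ for some $P'\in\mathcal M_n(P_1)$. For large $n$, the Gaussian tail bound gives
$$|f_u1_\Omega-f_u^+|_1\le2n^{-2}.\tag{13}$$

*Step 2: reduction to a trace.* Define the $k\times k$ matrix
$$\Gamma_{ij}=\frac m{k^2}\int\frac{\psi_i\psi_j}{\bar\psi}.$$
Since $f_u\ge m\bar\psi^\pm/4$, the Fisher information $\mathcal I(u)$ of one observation satisfies $4\Gamma\succeq\mathcal I(u)$.

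Let $\check f=\min\{\tilde f1_\Omega,m\bar\psi^+\}$. Because $f_u^+\le m\bar\psi^+$, (13) gives
$$\int\frac{(\check f-f_u^+)^2}{m\bar\psi^+}\le4H^2(\check f,f_u^+)\le4H^2(\tilde f1_\Omega,f_u^+)\lesssim H^2(\tilde f,f_u)+n^{-2}.$$
In the weighted $L_2$ norm on the left, project $\check f$ onto the affine space $\{f_v^+:v\in\mathbb R^k\}$. Write the projection as $f_{\hat u}^+$, with $\hat u$ of minimal norm. Projection does not increase the distance to $f_u^+$, so
$$(\hat u-u)'\Gamma(\hat u-u)\lesssim H^2(\tilde f,f_u)+n^{-2}.$$

Give $u$ independent coordinates with density $2\cos^2(\pi x)$ on $[-1/2,1/2]$. This prior vanishes on the boundary and has information matrix $4\pi^2I$. The model is affine in $u$ and has bounded scores. The van Trees inequality (Van Trees, 1968, Gill and Levit, 1995) therefore applies, and states that, under the joint law of $u$ and the data,
$$\mathbb E(\hat u-u)(\hat u-u)'\succeq\left(n\,\mathbb E\mathcal I(u)+4\pi^2I\right)^{-1}.$$
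Consequently,
$$\sup_u\mathbb EH^2(\tilde f,f_u)+n^{-2}\gtrsim\operatorname{tr}\left[\Gamma(n\Gamma+I)^{-1}\right].\tag{14}$$
The right side is the sum of $\lambda/(n\lambda+1)$ over the eigenvalues $\lambda$ of $\Gamma$, so it is monotone in $\Gamma$.

*Step 3: choice of positions and orientations.* Let $\chi$, $\chi_i$ and $\bar\chi$ be the convolutions of $\psi$, $\psi_i$ and $\bar\psi$ with $\phi(\cdot|n^{-2}I)$. The Cauchy–Schwarz inequality, applied inside the convolution, gives
$$v'\Gamma v\ge\frac m{k^2}\int\frac{(\sum_iv_i\chi_i)^2}{\bar\chi},\qquad v\in\mathbb R^k.\tag{15}$$
Choose all the $z_i$ and $O_i$ independently, the $z_i$ uniform on the unit ball and the $O_i$ Haar distributed.

For fixed $x$, the variables $\chi_i(x)$ are independent, bounded by $CV_0$, and have mean $O(1)$. The function $\bar\chi$ is Lipschitz with constant $O(n^{K+1})$, and it is at most one when $|x|>n$. Apply Bernstein's inequality on a grid of mesh $n^{-K-1}$ in the ball of radius $n$. With probability at least $2/3$,
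$$\sup_x\bar\chi(x)\le U:=C\ell(1+V_0/k).\tag{16}$$

The characteristic function $\hat\chi$ of $\chi$ is even and nonincreasing along rays, and it satisfies
$$\exp\Big\{-\frac12\sum_is_i^2\xi_i^2\Big\}\le\hat\chi(\xi)\le\exp\Big\{-\frac18\sum_is_i^2\xi_i^2\Big\}.$$
Define the real symmetric matrix
$$G_{ij}=\frac1{(2\pi)^K}\int_{|\xi|\ge1/s_1}e^{\mathrm i\langle\xi,z_i-z_j\rangle}\hat\chi(O_i'\xi)\hat\chi(O_j'\xi)\,d\xi .$$
By Plancherel's theorem, $0\le v'Gv\le\int(\sum_iv_i\chi_i)^2$. Thus, on the event (16), inequality (15) implies
$$\Gamma\succeq\gamma G,\qquad\gamma=\frac m{k^2U}.\tag{17}$$
The upper bound on $\hat\chi$ gives $\int\hat\chi^2\lesssim V_0$. The lower bound gives $\int_{|\xi_1|\ge1/s_1}\hat\chi^2\gtrsim V_0$. Hence $G_{ii}\asymp V_0$.

For the other entries, let $\omega(\xi)=\mathbb E\hat\chi(O_1'\xi)^2$. This function is radial and nonincreasing, and its integral is $O(V_0)$. Comparison with its average over the ball of radius $1/s_1$ shows that $\omega(\xi)\lesssim V_0/N_0$ when $|\xi|\ge1/s_1$. For $i\ne j$, integrate first over $z_i$, whose density is bounded, using Plancherel's theorem. Then integrate over $O_i$ and $O_j$. This gives
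$$\mathbb EG_{ij}^2\lesssim\int_{|\xi|\ge1/s_1}\omega(\xi)^2d\xi\lesssim\frac{V_0^2}{N_0}.$$
By (12) and Markov's inequality, $\operatorname{tr}G^2\lesssim kV_0^2$ with probability at least $2/3$. Fix a realization for which this and (16) both hold.

*Step 4: conclusion.* By (17) and the Cauchy–Schwarz inequality over the eigenvalues of $\gamma G$,
$$\operatorname{tr}\left[\Gamma(n\Gamma+I)^{-1}\right]\ge\frac{(\gamma\operatorname{tr}G)^2}{n\gamma^2\operatorname{tr}G^2+\gamma\operatorname{tr}G}\gtrsim\min\Big\{\frac kn,\ \gamma kV_0\Big\}.$$
Since $\gamma kV_0\asymp\ell^{-1}m\min\{1,V_0/k\}$, the lemma follows from (12) and (14). ■

**Proof.** [Theorem 2] Passing from $P$ to $P'\in\mathcal M_n(P)$ multiplies $V$ and $N$ by at most $\ell^K$. Hence $A_{k\ell^K}(P')\le A_k(P)$, and so $\Phi_n(P')\le\ell^K\Phi_n(P)$. Condition 1 gives $P'(\Theta_n^c)\le1/n\le\Phi_n(P)$. The upper bound now follows from Theorem 1.

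For the lower bound, let $A_k^\circ$ be the integral in (1) restricted to $\Theta_n$. Then $A_1^\circ\ge1-1/n$ and $A_k(P)\le A_k^\circ+1/n$. Let $k$ be the largest integer such that $A_k^\circ\ge k/n$. Then $k\le n$, and using $k+1$ in (1) shows that $\Phi_n(P)\le5k/n$.

Some cell contributes at least $ck/(n\ell^{K+2})$ to $A_k^\circ$. Let $P_1$ be the restriction of $P$ to the intersection of that cell with $\Theta_n\cap\{N\ge k\}$. Move each component of $P-P_1$ to the mean $-\ell\rho(\theta)e_1/4$, and let $f_0$ be the resulting mixture. For large $n$ this move is allowed in $\mathcal M_n(P)$, and $f_0$ puts mass at most $e^{-\ell^2/32}\le n^{-2}$ on $\{x_1>0\}$. By Lemma 4, the minimax risk is at least $ck/(n\ell^{K+3})-n^{-2}$. The last term is negligible for large $n$. ■

### 4.3 Proof of Theorem 3

Constants now depend on $K,w,B$. Fix $\theta_0$ with $w(\theta_0)<B$. Evaluating (3) at $\theta_0$ shows that $r_n\ge1/n$ for $n\ge B$. Also $r_n\le1$.

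For the upper bound, let $k=\lfloor nr_n\rfloor+1$. If $N(\theta)\ge k$, then $N/n>r_n$, so either $1/w\le r_n$ or $V\le nr_n^2w$. In both cases $\min\{1,V/k\}\le r_nw$. Thus $\Phi_n(P)\le(B+2)r_n$ on $\mathcal P(w,B)$. By Condition 2(i) and Markov's inequality, $P(\Theta_n^c)\lesssim1/n$. Theorem 1 gives the result.

For the lower bound, choose $\theta_1$ at which the minimum in (3) is at least $r_n/2$. If $\rho(\theta_1)<1$, increase $|\mu|$ until $\rho(\theta_1)=1$. This increases $V$ and $N$, and it multiplies $w$ by at most a constant. Let $k=\lceil nr_n/2\rceil$, so that $k\le nr_n\le n$. Then
$$N(\theta_1)\ge k/2,\qquad\frac{\min\{1,V(\theta_1)/k\}}{w(\theta_1)}\gtrsim\min\Big\{r_n,\frac{nr_n^2}k\Big\}=r_n .$$
Let $P_1$ put mass $m=c\,\ell^{-C_w}/w(\theta_1)$ at $\theta_1$, and let $f_0=(1-m)\kappa_{\theta_0}$. If $c$ is small, Condition 2(ii) shows that every density in Lemma 4 has a mixing law in $\mathcal P(w,B)$. Since $R\ge1$ and $\theta_0$ is fixed, $f_0$ puts mass at most $n^{-2}$ on $\Omega$ for large $n$. Lemma 4 bounds the minimax risk from below by $c\,\ell^{-C_w}r_n-n^{-2}$, which is enough because $r_n\ge1/n$. ■

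### 4.4 Proof of Theorem 4

The argument shows that a linear estimator which resolves thin components in all directions must smooth very little. It then fails on a spherical component.

Write $f(E)=\int_Ef$. For any set $E$, the Cauchy–Schwarz inequality gives
$$H^2(f,g)\ge\left(\sqrt{f(E)}-\sqrt{g(E)}\right)^2\ge f(E)/2-g(E).\tag{18}$$
Fix $\theta_0$ with $w(\theta_0)<B$. For small constants $c_0$ and $\epsilon\le1/20$, define $\delta$, $m$ and $R$ by
$$m=c_0\delta^b\ell^{-p},\qquad nm\delta^K=\epsilon,\qquad R=\delta^{-b/p}.$$
Then $\delta\to0$ and $m\gtrsim\ell^{-p}n^{-b/(b+K)}$.

Work in the coordinates $y=x/R-\ell e_1$, which preserve the loss and the form of the estimator. Consider the densities $f$ that give weight $1-m$ to the component $\theta_0$ and weight $m$ to one of
$$\phi(y|I),\qquad\phi_{u,\zeta}(y)=\phi\left(y-\zeta u\,|\,I-(1-\delta^2)uu'\right),\quad|u|=1,\ |\zeta|\le1 .$$
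In the original coordinates, these components have $\rho\lesssim\ell R$ and $(\det\Sigma)^{1/2}\ge\delta R^K=\delta^{b/a}$. Hence $w\lesssim\ell^p\delta^{-b}$, and the mixing laws lie in $\mathcal P(w,B)$ if $c_0$ is small. Let $\Omega=\{y_1>-\ell/2\}$. For large $n$, the component $\theta_0$ has mass at most $n^{-2}$ in $\Omega$, and the other components have mass at most $n^{-2}$ outside it.

Suppose the risk is at most $\epsilon m$ at all these densities. First take the component $\phi_{u,\zeta}$, and let
$$S=\Omega\cap\{|\langle y,u\rangle-\zeta|\le\delta\}.$$
Since $\phi_{u,\zeta}(S)\ge0.6$, (18) gives $\mathbb E\tilde f(S)\ge m/4$. By linearity,
$$\mathbb E\tilde f=\nu+m\int h_n(\cdot|y)\phi_{u,\zeta}(y)\,dy,$$
where $\nu\ge0$ does not depend on $(u,\zeta)$. Using (18) again, $\nu(\Omega)\le\mathbb E\tilde f(\Omega)\le3m$.

Now take $u$ uniform on the sphere and $\zeta$ uniform on $[-1,1]$, independently. The average of $\nu(S)$ is at most $3\delta m$. Draw $Y$ from $\phi_{u,\zeta}$, and then $Y'$ from $h_n(\cdot|Y)$. For large $n$, the preceding bounds give $\Pr(Y'\in S)\ge1/5$. Also $\Pr(|\langle Y,u\rangle-\zeta|>2\delta)\le1/20$. Therefore
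$$\Pr\left(Y'\in\Omega,\ |\langle Y'-Y,u\rangle|\le3\delta\right)\ge3/20 .$$

Given $u$, the density of $Y$ is at most $C\phi(\cdot|I)$. The same event thus has probability bounded away from zero when $Y$ is standard Gaussian and independent of $u$. For $K\ge2$ and fixed $v\ne0$, $\Pr(|\langle v,u\rangle|\le3\delta)\lesssim\delta/|v|$. Hence there are $c_1,C_1>0$, depending on $K$ only, such that, for standard Gaussian $Y$,
$$\Pr\left(Y'\in\Omega,\ |Y'-Y|\le C_1\delta\right)\ge c_1.\tag{19}$$

Finally, draw the data from the mixture containing $\phi(\cdot|I)$. Take the balls of radius $C_1\delta$ around the observations generated by that component, and let $E$ be the intersection of their union with $\Omega$. By (19), $\mathbb E\tilde f(E)\ge c_1m$. The expected volume of $E$ is $O(nm\delta^K)=O(\epsilon)$, so $\mathbb Ef(E)\le C\epsilon m+n^{-2}$, with $C$ depending on $K$ only. By (18), the risk is at least $c_1m/2-C\epsilon m-n^{-2}$. This exceeds $\epsilon m$ for small $\epsilon$ and large $n$, which is a contradiction. ■

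### 4.5 Proof of Corollaries

All the weights in Corollaries 1 and 2 satisfy Condition 2. The inequalities $\sigma_1\le\rho$ and $\det\Sigma\le\rho^{2K}$ give $w\ge1$ and part (i). Part (ii) holds because each weight is the sum of $\rho^p$ and a nonnegative function of the eigenvalues. It remains to evaluate (3).

**Proof.** [Corollary 1] One has $V\le w^{K/p+1/a}=w^{1/b}$ and $N\le V^K\le w^{K/b}$. For $x\ge1$, take
$$|\mu|=\sigma_2=\dots=\sigma_K=x^{1/p},\qquad\sigma_1=x^{-1/a-(K-1)/p}.$$
Then $w\asymp x$, $V\asymp x^{1/b}$ and $N\asymp x^{K/b}$. Therefore
$$r_n\asymp\sup_{x\ge1}\min\left\{x^{-1},\ \left(x^{1/b-1}/n\right)^{1/2},\ x^{K/b}/n\right\}.\tag{20}$$
If $b\le1$, the first term is decreasing and the second is nondecreasing. They meet at $x=n^{b/(b+1)}$, where the third is at least as large. If $b>1$, the second term is decreasing and the third is increasing. They meet at $x=n^{b/(2K+b-1)}$, where the first is at least as large. In both cases the common value is $n^{-e(b)}$. ■

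**Proof.** [Corollary 2] In the three cases, $N\le w^s$ with $s=1/b$, $s=K/p+K/a$ and $s=K/p$, respectively. Hence $r_n\le n^{-1/(1+s)}$. For $x\ge1$, take $|\mu|=x^{1/p}$ and $\Sigma=\sigma^2I$, with $\sigma=x^{-1/(Ka)}$, $\sigma=x^{-1/a}$ and $\sigma=1$, respectively. Then $w\asymp x$ and $V=N\asymp x^s$. The choice $x=n^{1/(1+s)}$ gives the matching lower bound. ■

**Proof.** [Corollary 3] In (a), $N$ is constant on the support of $P$, so $\Phi_n(P)=O(1/n)$. Markov's inequality gives $P(\Theta_n^c)=O(1/n)$, and Theorem 1 applies.

In (b), let $w=(\det\Sigma)^{-a/2}$ when $\mu=0$ and $\Sigma$ is a correlation matrix, and $w=\infty$ otherwise. Hadamard's inequality gives $w\ge1$. Where $w$ is finite, $\rho=\sqrt K$, so Condition 2(i) holds, $V\lesssim w^{1/a}$ and $N\lesssim w^{K/a}$. Thus $r_n$ is at most a multiple of the right side of (20) with $b=a$. Apply the upper bound in Theorem 3. ■
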